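# NEARLY CONSISTENT DEPENDENCY NETWORKS ON THE CUBIC LATTICE CAN OSCILLATE FOREVER OR AMPLIFY ERRORS EXPONENTIALLY

Claude

*Autonomous unpublished manuscript*

We ask whether a Gibbs sampler run with nearly correct conditional distributions reproduces a homogeneous nearest-neighbor lattice model. We give two counterexamples, each with a fixed finite state space, strictly positive conditionals and specially chosen errors. First, for every $d\ge3$ there is a model on $\mathbb Z^d$ for which arbitrarily small translation-invariant errors make the law of the sampler, started from a Gibbs distribution of the model, a nonconstant periodic function of time. This yields a nearest-neighbor interacting particle system with finitely many states, positive rates and a periodic orbit. Second, there is a model on the three-dimensional cube of side $L$, homogeneous apart from one factor at a corner, in which errors of order $2^{-L}$ move the stationary distribution by a fixed amount in total variation.

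Keywords: dependency network, Gibbs sampler, conditionally specified distributions, Markov random field, interacting particle system, periodic orbit

Classification: 60K35, 62H22, 82C22

## 1. INTRODUCTION

Heckerman et al. [9] specify a joint distribution by giving one conditional distribution for each variable and running a Gibbs sampler. Heckerman, Meek and Richardson [10] trace these *dependency networks* back to the nearest-neighbor lattice systems discussed by Brook [2] and Besag [1]. They show that a locally Markov distribution on a finite graph is determined by its conditionals exactly when its support is connected by single-site changes.

In applications the conditionals are estimated separately, so they are only close to those of a joint distribution. The method relies on the sampler tolerating such errors. Heckerman et al. [9] examine this premise using perturbation theory for Markov chains. Takabatake and Akaho [21] state it as a hypothesis and prove a version in which distributions are compared through their full conditionals. Other stability results assume spatial mixing [15], or a ferromagnet in its uniqueness regime [3].

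In this paper, we show that the premise can fail for the lattice systems themselves, with finitely many states and strictly positive conditionals:

- **Oscillation (Theorem 3.3).** For each $d\ge3$ there are a homogeneous model on $\mathbb Z^d$ and a distribution $\mu$ having its conditionals, such that suitable homogeneous errors, however small, make the sampler started at $\mu$ oscillate forever. The amplitude does not shrink with the errors, and no translation-invariant stationary distribution is close to $\mu$.
- **Exponential amplification (Theorem 3.6).** There is one homogeneous interaction such that, on the cube $\{0,\dots,L\}^3$ with an extra factor at a corner, suitable errors of order $2^{-L}$ change the stationary distribution by a constant in total variation. Here the errors vary from layer to layer.

The first result also answers a question about interacting particle systems: can a translation-invariant system in continuous time, with finitely many states, finite range and positive rates, have a nonconstant periodic law? In one dimension it cannot [17, 18]. In three dimensions, Maes and Shlosman [16] obtain rotating distributions for continuous spins and conjecture the same behavior for a driven clock model. The closest earlier result is due to Jahnel and Külske [12]. They rotate a circle of Gibbs distributions using finitely many states, but their rates have infinite range. The related physics literature is surveyed in [7]. We know of no earlier proof for a system with all of the properties listed.

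We take from [12, 16] the idea of driving a sampler along a circle of Gibbs distributions. To obtain such a circle with finite range and finitely many states, we use weights that are trigonometric polynomials of low degree. It is known that polynomial weights can give discrete and continuous spins the same partition function [4]. We show that they also give exactly solvable dependency networks, and we construct strictly positive weights of this kind that have long-range order.

## 2. NOTATION AND DEFINITIONS

Let $\mathcal G=(\mathbf V,\mathbf E)$ be a finite graph or the lattice $\mathbb Z^d$, and let $\mathrm{ne}(u)$ be the set of neighbors of $u$. Every variable takes values in a finite set $\mathcal X$. We write $\mu[h]$ for the expectation of $h$ under $\mu$. A function is *local* if it depends on finitely many variables.

A *pair model* consists of strictly positive weights $a_u(x_u)$ on vertices and $w_{uv}(x_u,x_v)$ on edges. Its conditionals are

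$$P_u(x_u\mid x_{\mathrm{ne}(u)})=\frac{W_u(x)}{Z_u},\qquad W_u(x)=a_u(x_u)\prod_{v\in \mathrm{ne}(u)}w_{uv}(x_u,x_v),\qquad Z_u=\sum_{x_u}W_u(x).$$

A distribution is *compatible* with the model if, for each $u$, its conditional at $u$ given all other variables is $P_u$. By positivity, these are the Gibbs distributions of the model [8, Ch. 1]. On a finite graph there is exactly one. On $\mathbb Z^d$ we consider only *homogeneous*, that is, translation-invariant, models and networks.

A *dependency network* is a family of probability kernels $K_u(x_u\mid x_{\mathrm{ne}(u)})$. It is *consistent* if these are the full conditionals of some distribution. It is *$\varepsilon$-close* to a model if $|\log(K_u/P_u)|\le\varepsilon$ everywhere. We write $K_uh$ for the average of $h$ when $x_u$ is redrawn from $K_u$.

The *Gibbs sampler* redraws each variable at rate one. Its generator is

$$\mathcal L h=\sum_u (K_uh-h).$$

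On a finite graph this is the random-scan sampler of [10] run in continuous time, and it has the same stationary distributions. On $\mathbb Z^d$ it is a Feller process, and the local functions form a core for its generator [14, Ch. I]. We also consider the *alternating scan* on $\mathbb Z^d$. One sweep consists of two half-sweeps, which redraw first all even vertices and then all odd vertices.

Let $\Theta_q=\{2\pi j/q:0\le j<q\}$. We call a pair model *circular* if the following hold:

1. Each state consists of an angle $\theta_u\in\Theta_q$ and possibly a further finite label.
2. For fixed labels, each weight is a trigonometric polynomial in the angles that is strictly positive at all real arguments.
3. The degree of $W_u$ in $\theta_u$ is at most $q-2$.

For $\varphi\in\mathbb R^{\mathbf V}$, we can then evaluate the weights at $x+\varphi$, meaning that $\varphi_u$ is added to each angle $\theta_u$. We write $1_A$ for the indicator of $A\subseteq\mathbf V$, and $\mathbf 1=1_{\mathbf V}$. If $f$ is a trigonometric polynomial of degree less than $q$, then

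$$\sum_{\theta\in\Theta_q}f(\theta+t)\quad\text{does not depend on }t\in\mathbb R, \tag{1}$$

because each nonconstant term sums to zero.

For a circular model, put $s_u=\partial\log W_u/\partial\theta_u$ and fix $S\ge1$ with $|s_u|\le S$ for all $u$. Given $\xi\in[-1,1]^{\mathbf V}$ and $0<\delta\le1/(2S)$, define

$$K_u^{\delta\xi}=(1+\delta\xi_us_u)P_u,\qquad \widetilde K^{\delta}_u=\frac{W_u(x+\delta1_{\{u\}})}{Z_u}. \tag{2}$$

**Proposition 2.1.** Both families in (2) are dependency networks that are $2S\delta$-close to the model. If $\mu$ is compatible and $h$ depends only on a finite set $A$, then the generator for $K^{\delta\xi}$ satisfies

$$\mu[\mathcal Lh]=\delta\sum_{u\in A}\xi_u\,\mu[s_uh]. \tag{3}$$

*Proof.* By (1), $\widetilde K_u^\delta$ sums to one for every $\delta$. Differentiating at zero gives $P_us_u=0$, so $K_u^{\delta\xi}$ also sums to one. Closeness follows from $|s_u|\le S$ and from $|\log(1+y)|\le2|y|$ for $|y|\le1/2$. Finally, $K_u^{\delta\xi}h=P_u((1+\delta\xi_us_u)h)$, and applying $P_u$ does not change expectations under $\mu$. □

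The state space admits only $q$ rotations. The next lemma shows that a compatible *distribution* can nevertheless be rotated through arbitrary real angles.

Fix $\varphi\in\mathbb R^{\mathbf V}$. For finite $A$, let $R_A(x)$ be the product, over all weights involving a vertex of $A$, of the value at $x+\varphi1_A$ divided by the value at $x$.

**Lemma 2.2.** Let $\mu$ be compatible with a circular model. There is a unique distribution $\mu^\varphi$ on $\mathcal X^{\mathbf V}$ such that $\mu^\varphi[h]=\mu[hR_A]$ whenever $h$ depends only on the finite set $A$. It has these properties:

(a) Its marginal on any set of vertices depends only on the restriction of $\varphi$ to that set.

(b) Its full conditional at $u$ is proportional to $W_u(x+\varphi)$.

(c) $\mu^\varphi[e^{i\theta_u}]=e^{-i\varphi_u}\mu[e^{i\theta_u}]$.

*Proof.* Let $h$ depend only on $A$, let $v\notin A$, and put $A'=A\cup\{v\}$. Then $P_v(hR_{A'})$ is the product of $\sum_{x_v}W_v(x+\varphi1_{A'})$ and a factor that does not involve $\varphi_v$. By (1), we may set $\varphi_v=0$ without changing it. Hence $\mu[hR_{A'}]=\mu[hR_A]$. Since $R_A>0$ and $R_\emptyset=1$, the formula defines a consistent family of probability distributions. Kolmogorov's extension theorem gives $\mu^\varphi$, and (a) is immediate.

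If $A$ contains $u$ and its neighbors, the full conditional at $u$ of the measure $R_A\mu$ is proportional to $W_u(x+\varphi)$. This expression involves only variables in $A$, so it is also the conditional in the marginal on $A$. Letting $A$ increase proves (b).

For (c), take $A=\{u\}$ and apply (1) to $e^{i\theta_u}W_u$, whose degree in $\theta_u$ is at most $q-1$. □

This gives an exact solution of both samplers.

**Theorem 2.3.** Consider a homogeneous circular model on $\mathbb Z^d$ whose weights are unchanged when the same real number is added to all angles. Let $\mu$ be compatible.

(a) The Gibbs sampler for $K^{\delta\mathbf 1}$, started at $\mu$, has law $\mu^{\delta t\mathbf 1}$ at time $t$. This law is compatible.

(b) The alternating scan for $\widetilde K^\delta$, started at $\mu$, has law $\mu^\varphi$ after $n\ge1$ half-sweeps. Here $\varphi=n\delta$ on the vertices just redrawn, and $\varphi=(n-1)\delta$ on the others.

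*Proof.* (a) Put $\mu_t=\mu^{\delta t\mathbf 1}$. It is compatible by Lemma 2.2(b).

Let $h$ depend only on a finite set $A$, and let $A^+$ consist of $A$ and its neighbors. The quantity $\mu^\varphi[h]=\mu[hR_{A^+}]$ is smooth in $\varphi$ and depends only on $\varphi_A$. For $u\in A$,

$$\frac{\partial}{\partial\varphi_u}\mu^\varphi[h]=\mu[hR_{A^+}s_u(x+\varphi)]=\mu^\varphi[h\,s_u(x+\varphi)].$$

When $\varphi$ is constant, $s_u(x+\varphi)=s_u(x)$. By (3), therefore,

$$\frac{d}{dt}\mu_t[h]=\delta\sum_{u\in A}\mu_t[s_uh]=\mu_t[\mathcal Lh].$$

Since local functions form a core, the integrated identity holds on the whole domain of $\mathcal L$. It follows that $t'\mapsto\mu_{t'}[e^{(t-t')\mathcal L}h]$ is constant on $[0,t]$. Thus $\mu_t=\mu e^{t\mathcal L}$.

(b) We use induction on $n$. Let $A$ be the parity class redrawn at step $n$, and let $\varphi$ be as stated. By Lemma 2.2(a), the law before this step has the same marginal outside $A$ as $\mu^\varphi$. By Lemma 2.2(b), the full conditional of $\mu^\varphi$ at $u\in A$ is proportional to $W_u(x+\varphi)=W_u(x+\delta1_{\{u\}})$. This conditional does not depend on the other variables in $A$. So under $\mu^\varphi$, given the variables outside $A$, those in $A$ are independent with kernels $\widetilde K^\delta_u$. This is the law that the half-sweep produces. □

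## 3. RELATING THE SAMPLER TO THE MODEL

We first describe consistent networks, for comparison. We then give two circular models, labeled **(C1)** and **(C2)**.

### 3.1. Consistent networks

With the exact conditionals, every compatible distribution is stationary. On a finite graph, errors that preserve consistency are amplified at most linearly, by the argument of Brook [2].

**Proposition 3.1.** Let $P$ be the compatible distribution of a pair model on a finite graph. If a consistent network is $\varepsilon$-close to the model, then its stationary distribution $\pi$ satisfies $d_{\mathrm{TV}}(\pi,P)\le2|\mathbf V|\varepsilon$.

*Proof.* The kernels are the full conditionals of $\pi$, so changing one variable changes $\log(\pi/P)$ by at most $2\varepsilon$. Since $\pi\ge P$ at some point, $\pi\ge e^{-2|\mathbf V|\varepsilon}P$ everywhere. □

### 3.2. $\exists\,\mu$ compatible: $\mu[e^{i\theta_u}]\ne0$

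To obtain oscillation from Theorem 2.3 we need long-range order. We cannot simply fix $q$ and make the interaction very strong, because the degree of the weights must stay below $q$. The following model is designed so that the infrared bound of Fröhlich, Simon and Spencer [6] applies instead. We write $(k)_n=k(k-1)\cdots(k-n+1)$.

**(C1)** Fix $\beta>0$ and a positive integer $N$, and let $q=N+2$. The state at $u\in\mathbb Z^d$ consists of an angle $\theta_u\in\Theta_q$ and nonnegative integers $k_{u\to v}$, one for each of the $2d$ directions, with sum $N$. The weight $a_u$ is the multinomial probability of these integers, for $N$ trials and $2d$ equally likely outcomes. The edge weight is

$$w_{uv}=\sum_{n=0}^{N}\frac{(k_{u\to v})_n\,(k_{v\to u})_n}{n!}\left(\frac{4d^2\beta}{N^2}\bigl(1+\cos(\theta_u-\theta_v)\bigr)\right)^{n}.$$

We have $w_{uv}\ge1$, and the degree of $W_u$ in $\theta_u$ is at most $\sum_vk_{u\to v}=N$. Thus (C1) satisfies the hypotheses of Theorem 2.3.

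**Lemma 3.2.** For each $d\ge3$, there are $\beta$ and $N$ such that (C1) has a translation-invariant compatible distribution $\mu$ for which $m=\mu[e^{i\theta_u}]$ is real and at least $1/4$.

*Proof.* We work on the torus $\Lambda=(\mathbb Z/\ell\mathbb Z)^d$, with $\ell\ge4$ even.

*Edge counts.* Keep the summation index $n_{uv}$ of each edge weight as an additional random variable, and put $n_u=\sum_vn_{uv}$. The multinomial expectation of $\prod_v(k_{u\to v})_{n_{uv}}$ is $(N)_{n_u}(2d)^{-n_u}$. After summing out the labels, the angles and counts therefore have weight

$$\prod_{uv}\frac{\bigl(\beta(1+\cos(\theta_u-\theta_v))\bigr)^{n_{uv}}}{n_{uv}!}\ \prod_uU(n_u),\qquad U(n)=\frac{(N)_n}{N^n}. \tag{4}$$

Let $\mathsf E$ denote the corresponding expectation. Put $\rho_u=1-n_u/N\in[0,1]$, so that $U(n_u+1)=\rho_uU(n_u)$. Shifting the index $n_{uv}$ by one in (4) gives

$$\mathsf E\,n_{uv}=\beta\,\mathsf E\bigl[(1+\cos(\theta_u-\theta_v))\rho_u\rho_v\bigr]\le2\beta,\qquad\text{so}\qquad \mathsf E(1-\rho_u)\le\frac{4d\beta}{N}. \tag{5}$$

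*Gaussian domination.* We follow [5, 6]. As in Salmhofer and Seiler [20], the argument does not need a positive single-site measure.

For an entire function $f(r)$, let $\mathcal Uf$ be the value at zero of $(1+N^{-1}d/dr)^Nf$. Then $\mathcal U(r^n)=U(n)$. Introduce a variable $r_u$ at each vertex, and let $\mathcal U_\Lambda$ apply $\mathcal U$ in all of them. Put

$$\sigma_u=r_u(1,\cos\theta_u,\sin\theta_u),\qquad \langle F\rangle=\frac1{Z}\sum_\theta\mathcal U_\Lambda\Bigl(F\prod_{uv}e^{\beta\sigma_u\cdot\sigma_v}\Bigr),$$

where $Z>0$ is the total weight in (4). Expanding the exponentials shows that $\langle1\rangle=1$.

For $h:\Lambda\to\mathbb R^3$, define

$$Z(h)=\sum_\theta\mathcal U_\Lambda\Bigl(\prod_ue^{\beta d(|\sigma_u|^2-|\sigma_u+h_u|^2)}\prod_{uv}e^{\beta(\sigma_u+h_u)\cdot(\sigma_v+h_v)}\Bigr).$$

With $Y_h=\sum_{uv}(h_u-h_v)\cdot(\sigma_u-\sigma_v)$ and $\|\nabla h\|^2=\sum_{uv}|h_u-h_v|^2$, this can be written as

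$$Z(h)=Z\,\langle e^{-\beta Y_h}\rangle\,e^{-\beta\|\nabla h\|^2/2}. \tag{6}$$

We claim that $|Z(h)|\le Z$. Because $U(n)=0$ for $n>N$, the bracket in (6) is a polynomial in the differences $h_u-h_v$. Hence $|Z(h)|$ attains its maximum. Among the maximizers, choose $h$ with the fewest edges on which $h_u\ne h_v$.

Suppose there is such an edge. Cut the torus into two mirror-image halves so that this edge crosses the cut. Let $h^+$ and $h^-$ be the reflection-symmetric extensions of $h$ from the two halves. Expanding the factors on the crossing edges in power series gives

$$Z(h)=\sum_j c_jA_j^+A_j^-,\qquad Z(h^\pm)=\sum_jc_j(A_j^\pm)^2,$$

with $c_j\ge0$ and $A_j^\pm$ real. The series converge locally uniformly in the complex variables $r_u$, so $\mathcal U_\Lambda$ may be applied term by term.

By Cauchy–Schwarz, $Z(h)^2\le Z(h^+)Z(h^-)$, so $h^+$ and $h^-$ are both maximizers. Neither varies across the cut, so one of them varies on fewer edges than $h$. This is a contradiction. Thus $h$ is constant, which proves the claim.

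Expanding $Z(th)\le Z$ to second order in $t$, using (6), gives

$$\langle Y_h^2\rangle\le\|\nabla h\|^2/\beta. \tag{7}$$

*Long-range order.* Let $G_{uv}=\langle r_ur_v\cos(\theta_u-\theta_v)\rangle$. Let $f$ be a real unit eigenvector of the graph Laplacian of $\Lambda$, with eigenvalue $\lambda>0$. Applying (7) to $h=(0,f,0)$ and $h=(0,0,f)$ gives $f^{\mathsf T}Gf\le2/(\beta\lambda)$. Computing the trace of $G$ in an orthonormal eigenbasis, we obtain

$$\frac1{|\Lambda|^2}\sum_{u,v}G_{uv}\ge\frac{\operatorname{tr}G}{|\Lambda|}-\frac{2I_d}{\beta},\qquad I_d=\sup_\ell\frac1{|\Lambda|}\sum_{\lambda>0}\frac1\lambda. \tag{8}$$

The eigenvalues are $2\sum_{i=1}^d(1-\cos p_i)$ for $p\in\Theta_\ell^d$, so $I_d<\infty$ when $d\ge3$.

By (4), $G_{uv}=\mathsf E[\rho_u\rho_v\cos(\theta_u-\theta_v)]$ for $u\ne v$, and $G_{uu}=\mathsf E[\rho_u(\rho_u-1/N)]$. In both cases (5) gives

$$|G_{uv}-\mathsf E\cos(\theta_u-\theta_v)|\le(8d\beta+1)/N.$$

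Take $\beta=8I_d$ and $N\ge8(8d\beta+1)$, and let $M=|\Lambda|^{-1}\sum_ue^{i\theta_u}$. Then (8) yields

$$\mathsf E|M|^2\ge\tfrac78-\tfrac14-\tfrac18=\tfrac12 .$$

*The limit.* Invariance under rotation by $2\pi/q$ gives $\mathsf EM=\mathsf EM^2=0$. Multiplying the torus distribution by $1+\operatorname{Re}M$ therefore produces a translation-invariant probability distribution $\mu_\ell$ with

$$\mu_\ell[e^{i\theta_u}]=\tfrac12\mathsf E|M|^2\ge\tfrac14.$$

Changing one variable changes $M$ by at most $2/|\Lambda|$. Since $P_u$ is self-adjoint under $\mathsf E$, it follows that $|\mu_\ell[P_uh-h]|\le2\|h\|_\infty/|\Lambda|$. Any subsequential local limit $\mu$ of the $\mu_\ell$ is thus compatible and has the required properties. □

### 3.3. $\forall\varepsilon\ \exists K$: the sampler does not converge

**Theorem 3.3.** Let $d\ge3$, and take (C1), $\mu$ and $m\ge1/4$ from Lemma 3.2. For every $0<\delta\le1/(2S)$, the networks $K^{\delta\mathbf 1}$ and $\widetilde K^\delta$ are homogeneous, strictly positive and $2S\delta$-close to the model. Moreover:

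(a) Started at $\mu$, the Gibbs sampler for $K^{\delta\mathbf 1}$ has a law $\mu_t$ that is periodic with least period $2\pi/\delta$, and $\mu_t[e^{i\theta_u}]=me^{-i\delta t}$.

(b) Every translation-invariant stationary distribution $\pi$ of this sampler has $\pi[e^{i\theta_u}]=0$. Its single-site marginal is therefore at total variation distance at least $1/8$ from that of $\mu$.

(c) Started at $\mu$, the alternating scan for $\widetilde K^\delta$ does not converge. After $n\ge1$ sweeps, the expectation of $e^{i\theta_u}$ at an odd vertex is $me^{-2in\delta}$.

*Proof.* Parts (a) and (c) follow from Theorem 2.3 and Lemma 2.2(c), since $\mu^\varphi$ depends on $\varphi$ only modulo $2\pi$.

For (b), we use the following theorem; see Künsch [13] and Jahnel and Köppl [11]. Consider a particle system on $\mathbb Z^d$ with finitely many states and translation-invariant, finite-range, strictly positive single-site rates. If one translation-invariant stationary distribution is Gibbs for a translation-invariant, finite-range, finite-valued interaction, then every translation-invariant stationary distribution is Gibbs for that interaction.

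The average of $\mu_t$ over one period is translation-invariant, stationary and compatible. Hence $\pi$ is compatible, and Theorem 2.3 applies to it. Stationarity then gives $\pi[e^{i\theta_u}]=e^{-i\delta t}\pi[e^{i\theta_u}]$ for all $t$, so this expectation is zero. Comparing the expectations of $\cos\theta_u$ gives the bound $1/8$. □

### 3.4. $\exists F$: no variable has influence above $O(2^{-L})$

We now turn to finite graphs. In the next model, adjacent layers act like gears with ratio two. Symmetries with such an exponential profile are studied by Sala et al. [19].

**(C2)** Fix a positive integer $B$. Let $q=7B+3$, $\mathcal X=\Theta_q$ and $w(\alpha)=(2+\cos\alpha)^B$. The graph is the cube $\{0,\dots,L\}^3$, with vertices $u=(u_1,u_2,u_3)$. For $v=u+\mathbf e_i$, define the *residual* $\alpha_{uv}\in(-\pi,\pi]$ modulo $2\pi$ by

$$\alpha_{uv}\equiv\theta_v-\theta_u\quad(i=1,2),\qquad \alpha_{uv}\equiv2\theta_v-\theta_u\quad(i=3).$$

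The edge weights are $w(\alpha_{uv})$. All vertex weights are one, except that $a_o=1+\frac12\cos\theta_o$ at the corner $o=(0,0,L)$.

The degree of $W_u$ in $\theta_u$ is at most $7B+1$, so the model is circular. The constant $S$ can be chosen independently of $L$.

Let $P$ be the compatible distribution, and let $P^0$ be the distribution obtained by omitting $a_o$. Adding $2^{L-u_3}\cdot2\pi/q$ to each $\theta_u$ preserves $P^0$. Hence $\theta_o$ is uniform under $P^0$, and $P=a_oP^0$.

Put $\xi_u=2^{-u_3}$. Every edge weight is constant in the direction $\xi$, so

$$\sum_u\xi_us_u=2^{-L}g,\qquad g=\frac{-\sin\theta_o}{2+\cos\theta_o}. \tag{9}$$

For a function $F$, let $D_uF(x)$ be the largest absolute change in $F$ that can be caused by changing $x_u$.

**Lemma 3.4.** Call an edge *bad* if its residual exceeds $1/8$ in absolute value. There is $\gamma=\gamma(B)$, tending to zero as $B\to\infty$, such that any $n$ given edges are all bad with $P^0$-probability at most $\gamma^n$.

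*Proof.* Let $\bar w$ be the mean of $w$ over the circle, and put $\gamma=w(1/8)/\bar w$. Since $\bar w\ge w(1/16)/(16\pi)$, we have $\gamma\to0$.

Let $Z$ be the partition function of $P^0$, and let $Z'$ be the same sum with the $n$ edge weights omitted. The probability in question is at most $w(1/8)^nZ'/Z$. The Fourier coefficients of $w$ are nonnegative, and each character of $\Theta_q^{\mathbf V}$ has a nonnegative sum. Expanding $Z$ and keeping only the constant terms on the $n$ edges thus gives $Z\ge\bar w^nZ'$. □

**Lemma 3.5.** There are $B$ and $C_1$ such that, for every $L\ge1$, some function $F$ on the configurations of (C2) satisfies

$$|F|\le1,\qquad P[gF]\ge\tfrac18,\qquad \sum_uP[(D_uF)^2]^{1/2}\le C_12^{-L}.$$

*Proof.* We take $F=-\sin T$ for an angle $T$ defined below. Informally, $T$ is $2^{-L}$ times the unwound angle at $(0,0,0)$, with the number of full turns read from the other layers. Throughout, $C$ denotes an absolute constant.

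*Vortices.* Call the faces $u_1=0,L$ of the cube *left* and *right*, the faces $u_2=0,L$ *front* and *back*, and the faces $u_3=0,L$ *top* and *bottom*. For $v=u+\mathbf e_i$, put $b_{uv}=2^{u_3-L}\alpha_{uv}$ and $b_{vu}=-b_{uv}$. For an oriented unit square $p$, let $\omega(p)$ be the sum of $b$ around its boundary.

Let $j$ be the smallest third coordinate on $p$. Then $2^{L-j}\omega(p)$ is an integer combination of four residuals in which the angles cancel. Its coefficients have total absolute value at most five. Hence

$$\omega(p)\in2\pi\,2^{j-L}\mathbb Z,\qquad|\omega(p)|\le5\pi\,2^{j-L}, \tag{10}$$

and $\omega(p)=0$ unless $p$ has a bad edge. Call $p$ a *vortex* if $\omega(p)\ne0$.

Two squares are *adjacent* if they contain vertices at $\ell^\infty$-distance at most one. A *cluster* is a connected component of the set of vortices. Each square is adjacent to at most $C$ others, and $n$ distinct vortices contain at least $n/4$ distinct bad edges. By Lemma 3.4, a chain of $n$ distinct, successively adjacent vortices starts at a given square with probability at most $(4C\gamma^{1/4})^n$. Fix $B$ so large that $\gamma\le10^{-4}$ and

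$$P^0(\text{such a chain starts at a given square})\le10^{-4n}. \tag{11}$$

For a cluster $c$, let $\Phi(c)$ be the sum of $\omega$ over its squares in the front face. These squares are oriented first along $\mathbf e_1$ and then along $\mathbf e_3$.

The outward sum of $\omega$ over the faces of a unit cube is zero, and all vortices among those faces lie in one cluster. Summing over unit cubes shows that the outward sum of $\omega1_c$ over the surface of the large cube is zero. By (10), bottom squares contribute multiples of $2\pi$. So if $c$ has no vertex on the left, right or back face, then

$$\operatorname{dist}(\Phi(c),2\pi\mathbb Z)\le5\pi\,2^{-L}\,\#\{p\in c:p\text{ lies in the top face}\}. \tag{12}$$

*Definition of $T$.* Let $b_{\rm left},b_{\rm right},b_{\rm top},b_{\rm bottom}$ be the sums of $b$ along the four sides of the front face, in the direction of increasing coordinates. Put $o'=(L,0,L)$. Then

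$$\sum_c\Phi(c)=b_{\rm top}+b_{\rm right}-b_{\rm bottom}-b_{\rm left},\qquad b_{\rm bottom}\equiv\theta_{o'}-\theta_o\pmod{2\pi}.$$

Define

$$T=\theta_o-b_{\rm left}-\sum_{c\text{ meets the left face}}\Phi(c). \tag{13}$$

The preceding identities give a second expression:

$$T\equiv\theta_{o'}-b_{\rm right}-b_{\rm top}+\sum_{c\text{ misses the left face}}\Phi(c)\pmod{2\pi}. \tag{14}$$

*Correlation with $g$.* Consider the front square whose least corner is $(i,0,j)$. It contributes to (13) only if a chain of at least $1+i/2$ vortices starts at it. Lemma 3.4, (10) and (11) give

$$P^0\bigl[|T-\theta_o|\bigr]\le\sum_{j=0}^{L-1}2^{j-L}\Bigl(\frac18+\pi\gamma+5\pi\sum_{i\ge0}10^{-4-2i}\Bigr)<\frac14.$$

Since $P^0[\sin^2\theta_o]=1/2$, it follows that $P[gF]=\frac12P^0[\sin\theta_o\sin T]\ge1/8$.

*Changing one variable.* Fix $u$. Let $\mathcal S$ consist of the squares containing $u$, together with all clusters that contain or are adjacent to one of them. When $x_u$ is changed, each cluster outside $\mathcal S$ remains a cluster, with the same values of $\omega$. All other clusters, before and after the change, lie in $\mathcal S$.

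Let $R$ be the largest $\ell^\infty$-distance from $u$ to a vertex of $\mathcal S$. A chain of $n$ squares that starts at or next to a square containing $u$ stays within distance $2n+1$ of $u$. By (11),

$$P^0(R\ge r)\le C\,100^{-r}. \tag{15}$$

Suppose that $R<L/2$. If $u_1>R$ or $u_2>R$, then $\mathcal S$ misses the left face or the front face, and (13) does not change.

Otherwise $\mathcal S$ misses the right and back faces, and we use (14). The terms $\theta_{o'}$ and $b_{\rm right}$ do not change, and (12) applies to every affected cluster. If $u_3>R$, then $T$ is unchanged modulo $2\pi$. If $u_3\le R$, it changes by at most $CR^22^{-L}$ modulo $2\pi$.

Combining these cases with the trivial bound for $R\ge L/2$, we have

$$D_uF\le CR^22^{-L}\,1\{R\ge\|u\|_\infty\}+2\cdot1\{R\ge L/2\}.$$

By (15), the $L^2(P^0)$-norms of the first terms sum over $u$ to at most $C2^{-L}$. Those of the second terms sum to at most $C(L+1)^3\,10^{-L/2}$, which is also $O(2^{-L})$. Since $P\le\frac32P^0$, the proof is complete. □

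### 3.5. $\exists K$: errors $O(2^{-L})$ and $d_{\rm TV}(\pi,P)\ge c_0$

**Theorem 3.6.** Take (C2) with $B$ as in Lemma 3.5. There are constants $c_0,C_0>0$, independent of $L$, with the following property. Whenever $C_02^{-L}\le\delta\le1/(2S)$, the network $K^{\delta\xi}$ is $2S\delta$-close to the model, and its unique stationary distribution $\pi$ satisfies

$$d_{\rm TV}(\pi,P)\ge c_0 .$$

*Proof.* Let $\mathcal L$ be the generator for $K=K^{\delta\xi}$, and let $\mathcal L_0$ be the generator for the exact conditionals. The kernels are strictly positive, so $\pi$ is unique. Put $\kappa=\delta2^{-L}$. By (3) and (9), for every $h$,

$$P[\mathcal Lh]=\kappa P[gh],\qquad |g|\le1. \tag{16}$$

Let $a=\min\{1/2,\,1/(64SC_1)\}$ and $\tau=a/\kappa$. Start the sampler at $P$, and let $Q$ be its law at an independent exponential time with mean $\tau$. Write $Q=(1+f)P$. Markov kernels contract total variation, so

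$$P[|f|]\le\|Q-\pi\|_1+\|\pi-P\|_1\le4\,d_{\rm TV}(\pi,P). \tag{17}$$

It therefore suffices to bound $P[fF]$ from below, where $F$ is given by Lemma 3.5.

By (16), $|P\mathcal L|\le\kappa P$ pointwise, and hence $e^{-\kappa t}P\le Pe^{t\mathcal L}\le e^{\kappa t}P$. Averaging over the exponential time gives $|f|\le2a\le1$. Integration by parts gives $Q[h]-P[h]=\tau Q[\mathcal Lh]$, that is,

$$\tau^{-1}P[fh]=\kappa P[gh]+P[f\mathcal Lh]. \tag{18}$$

Let $\mathcal E(h,h')=-P[h\mathcal L_0h']$ be the Dirichlet form of the exact sampler. Define

$$\Gamma=\tfrac12P[\mathcal L(f^2)]-P[f\mathcal Lf]=\tfrac12\sum_{u,x,x_u'}P(x)K_u(x_u'\mid x_{\mathrm{ne}(u)})\bigl(f(x')-f(x)\bigr)^2,$$

where $x'$ is $x$ with $x_u$ replaced by $x'_u$. Since $K_u\ge P_u/2$, we have $\Gamma\ge\mathcal E(f,f)/2$. Taking $h=f$ in (18) and $h=f^2$ in (16) gives

$$\Gamma\le\kappa P[gf]+\tfrac\kappa2P[gf^2]\le\tfrac32\kappa .$$

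Thus $\mathcal E(f,f)\le3\kappa$.

By Lemma 3.5, $\mathcal E(F,F)\le(C_12^{-L})^2$. Since $P_us_u=0$, we also have $|(\mathcal L-\mathcal L_0)F|\le\delta S\sum_uD_uF$. Consequently,

$$|P[f\mathcal LF]|\le\sqrt{3\kappa}\,C_12^{-L}+2a\delta SC_12^{-L}=\kappa\left(C_1\sqrt{\frac{3}{\delta2^{L}}}+2aSC_1\right).$$

With $C_0=3(32C_1)^2$, the right side is at most $\kappa/16$. Taking $h=F$ in (18) now gives

$$P[fF]\ge\tau\kappa\left(\tfrac18-\tfrac1{16}\right)=\frac a{16}.$$

By (17), the theorem holds with $c_0=a/64$. □

## 4. SUMMARY AND DISCUSSION

We have shown that homogeneity, nearest-neighbor dependence, strict positivity and a finite state space do not together make Gibbs sampling tolerant of small errors in the conditionals. On the infinite lattice, the errors can set an equilibrium distribution into permanent periodic motion. On a finite cube they can be amplified by a factor of order $2^L$, whereas consistent errors are amplified by at most $2(L+1)^3$. We end with some observations and open questions.

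The $k$-site samplers proposed in [10] can oscillate as well. Fix a finite block $A$. Redraw each translate $A'$ at rate one from its exact conditional multiplied by $1+\delta|A|^{-1}\sum_{u\in A'}s_u$. Each vertex lies in $|A|$ translates, and $\mu[s_uh]=0$ when $\mu$ is compatible and $h$ does not depend on $x_u$. Hence (3) holds with $\xi=\mathbf 1$, and the proof of Theorem 3.3(a) is unchanged.

The two failures have different causes. Model (C1) has a continuum of compatible distributions. The exact sampler preserves each of them, and the perturbed sampler cycles through them. In (C2) the conditionals determine the distribution uniquely, so it is conditionally specified in the sense of [10]. What fails there is the stability of its recovery by Gibbs sampling.

Our state spaces are large, and both the weights and the errors are specially chosen. We make no claim about generic errors, or about the errors of any particular estimator. Nor do we prove the conjecture of [16] for the standard driven clock model. It would be interesting to know whether the oscillation persists on an open set of homogeneous networks, and whether it can occur with binary nearest-neighbor kernels.

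Finally, both proofs need at least three dimensions: the first for the finiteness of $I_d$, and the second for the conservation law behind (12). We leave open whether either phenomenon occurs for a strictly positive homogeneous nearest-neighbor model on the planar lattice.
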